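\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\cl}{cl}

\title[Subdifferentials at infinity of polynomials]{Subdifferentials at infinity of polynomials: developability, realization and degree bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which sets can be the limiting subdifferential at infinity of a real polynomial in $n\ge2$ variables. A semi-algebraic set is contained in such a subdifferential if and only if it has empty interior and its hypersurface part has zero Gauss--Kronecker curvature. The subdifferentials at infinity of non-affine polynomials in two variables are exactly the finite unions of closed half-lines. We also decide which convex sets occur, and which sets without flat two-dimensional discs occur when $n\le4$ or the set has pure dimension $n-1$. Finally, let a polynomial of degree $D$ in two variables be bounded below and have no zero subgradient at infinity. We prove that it grows superlinearly in all but at most $D/4$ directions, and that its region of stable linear perturbations is a possibly unbounded polygon with at most $D/4$ sides. Both bounds are attained whenever $4$ divides $D$.
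\end{abstract}

\maketitle

\section{Introduction}

A function that is bounded below need not attain its infimum, and then there is no point at which to apply Fermat's rule. To handle this situation, Kim, Nguyen and Pham \cite{KNP} introduced the {\em limiting subdifferential at infinity}, following the Clarke-type construction of \cite{NP}. For a smooth function $f\colon\R^n\to\R$ it is the set
\begin{equation}\label{def}
\partial f(\infty)=\{u\in\R^n\mid \exists\, x_k\to\infty,\ \nabla f(x_k)\to u\}.
\end{equation}
If $f$ is bounded below and $0\notin\partial f(\infty)$, then $f$ grows at least linearly, and $f-\langle u,\cdot\rangle$ has a nonempty compact set of minimizers for all small $u$ \cite[Theorems 6.4 and 6.5]{KNP}. Directional and convex versions of the theory were developed in \cite{KTN,BN}.

The results of \cite{KNP} hold for all lower semi-continuous functions, but many of the examples there are polynomials. For instance, the subdifferential at infinity of $x_1^3+x_2$ is a half-line \cite[Example 4.7]{KNP}. We ask how much more is true for polynomials, and we construct examples showing where the improvements stop.

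The closest earlier work concerns general polynomial maps, since \eqref{def} is the set of points over which $\nabla f$ is not proper. Jelonek \cite{J02} proved that the non-properness set of a nonconstant real polynomial map on $\R^n$ is closed and semi-algebraic, has dimension less than $n$, and is covered by polynomial curves. Degree bounds for this set and for the curves are given in \cite{J93,JL}, and algorithms for the plane in \cite{ET}. We shall see that gradient maps are much more rigid. Growth and stability of coercive polynomials have been studied through Newton polytopes, {\L}ojasiewicz exponents and tangency varieties \cite{BB,BS,P}, and Johnson and Koll\'ar \cite{JK} bound the order of growth in two variables in terms of the degree. Our degree bounds concern instead the number of directions in which the growth is linear.

\subsection*{Contributions}
For $n\ge2$ we prove the following.
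\begin{itemize}
\item A semi-algebraic subset of $\R^n$ is {\em contained} in $\partial f(\infty)$ for some polynomial $f$ if and only if it has empty interior and every Nash hypersurface in it is developable (Theorem~\ref{contain}).

\item Let $K$ be a closed semi-algebraic set containing no flat two-dimensional disc. If $n\ge5$, assume that its local dimension is everywhere at most $2$ or equal to $n-1$. Then $K$ {\em equals} $\partial f(\infty)$ for a non-affine polynomial $f$ if and only if it is tangentially ruled by half-lines, in the sense of Definition~\ref{ruled} (Theorem~\ref{classify}).

\item For $n=2$, the sets $\partial f(\infty)$ with $f$ a non-affine polynomial are exactly the finite unions of half-lines (Corollary~\ref{low}). For every $n$, the nonempty convex ones are exactly the closed, unbounded, semi-algebraic convex sets with empty interior (Proposition~\ref{convex}).

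\item Let $f$ be a polynomial of degree $D$ that is bounded below, with $0\notin\partial f(\infty)$. If $n=2$, then $f$ has at most $D/4$ directions of linear growth, and its region of stable linear perturbations has at most $D/4$ sides. The least degree giving $m$ directions, or $m$ sides, is exactly $4m$. For general $n$ the region has fewer than $(D-1)^{n-1}$ facets, as a consequence of \cite{J93}, and we obtain $\frac12(D/2)^{n-1}$ facets when $8$ divides $D$ (Theorems~\ref{growth} and~\ref{stability}).
\end{itemize}

For comparison, in the plane the bound of \cite{J93} allows $D-2$ sides, and counting zeros of the leading form allows $D$ directions. Our exact classification is incomplete for $n\ge3$. Apart from Proposition~\ref{convex}, it does not cover sets containing flat discs or having local dimension between $3$ and $n-2$.

Section~\ref{S2} collects the tools. Necessary conditions are proved in Section~\ref{S3}, and polynomials with prescribed subdifferential at infinity are constructed in Section~\ref{S4}. The two are combined in Section~\ref{S5}. Section~\ref{S6} contains the degree bounds.

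\section{Preliminaries}\label{S2}

\subsection{Notation}
We fix $n\ge2$. We write $\B_r(x)$ for closed balls, $\Sp^{n-1}$ for the unit sphere, and
$$\rho(x):=1+\|x\|^2.$$
``For large $x$'' means ``for $\|x\|$ large enough''. A {\em half-line} is a set $u+\R_+v$, where $v\ne0$ and $\R_+:=[0,\infty)$. A {\em flat disc} is an open disc in a two-dimensional affine subspace. The leading form of a polynomial $f$ of degree $D$ is denoted by $f_D$.

\subsection{Subdifferentials at infinity}
For polynomials we may take \eqref{def} as the definition, by \cite[Proposition 4.4]{KNP}. As in \cite{KTN}, for $\xi\in\Sp^{n-1}$ we let $\partial f(\infty;\xi)$ be the set obtained by also requiring $x_k/\|x_k\|\to\xi$ in \eqref{def}. The set
$$\Lambda_f:=\{(u,\xi)\in\R^n\times\Sp^{n-1}\mid u\in\partial f(\infty;\xi)\}$$
is closed and semi-algebraic, and so is its projection $\partial f(\infty)$.

\subsection{Semi-algebraic geometry}
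{\em Nash} means semi-algebraic and of class $C^\infty$. We use the following standard tools from \cite{BCR,vdD}: the Tarski--Seidenberg theorem, semi-algebraic choice, curve selection, decomposition into Nash cells, Nash tubular neighborhoods, and the inequality $\dim(\cl S\setminus S)<\dim S$ for $S\neq\emptyset$. Recall also that a semi-algebraic function of one variable has a convergent Puiseux expansion at $+\infty$, which can be differentiated termwise.

\begin{lemma}\label{tempered}
Let $h\colon Z\to\R$ and $\omega\colon Z\to[1,\infty)$ be semi-algebraic. If $h$ is bounded on each set $\{\omega\le t\}$, then $|h|\le C\omega^c$ for some $C,c>0$.
\end{lemma}

\begin{proof}
The function $t\mapsto\sup_{\omega\le t}|h|$ is semi-algebraic and nondecreasing, so it grows at most polynomially.
\end{proof}

We call $h$ {\em tempered} on $Z\subset\R^n$ if $|h|\le C\rho^c$ there. In particular, a continuous semi-algebraic function on a closed set is tempered.

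\begin{lemma}\label{difflimit}
Let $I$ be an open interval and let $h\colon(1,\infty)\times I\to\R$ be semi-algebraic. Suppose that $h(t,\cdot)$ converges pointwise to a Nash function $h_\infty$ as $t\to\infty$. Then $\frac{\partial h}{\partial s}(t,s)\to h_\infty'(s)$ for all but finitely many $s\in I$.
\end{lemma}

\begin{proof}
We may assume that $h_\infty=0$. For all but finitely many $s$, the function $h$ is $C^1$ near $(t,s)$ for large $t$, and $\frac{\partial h}{\partial s}(t,s)$ has a limit in $[-\infty,\infty]$. Suppose that this limit is nonzero for infinitely many $s$. After a change of sign, there are a subinterval, a number $\delta>0$ and a semi-algebraic function $t_0$ such that $\frac{\partial h}{\partial s}(t,s)>\delta$ for $t>t_0(s)$. The function $t_0$ is bounded on some interval $[s_1,s_2]$ with $s_1<s_2$. Hence $h(t,s_2)-h(t,s_1)\ge\delta(s_2-s_1)$ for large $t$, a contradiction.
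\end{proof}

\begin{definition}
A Nash hypersurface in $\R^n$ is {\em developable} if its Gauss--Kronecker curvature vanishes identically, that is, if its local Gauss maps have rank at most $n-2$ everywhere.
\end{definition}

The next fact is classical; see \cite{CL,HN}.

\begin{lemma}\label{fibers}
If the gradient map of a smooth function, or the Gauss map of a smooth hypersurface, has constant rank, then its fibers are locally affine subspaces.
\end{lemma}

\section{Developability at infinity}\label{S3}

In this section $f$ is a polynomial of degree $D\ge2$.

\begin{lemma}\label{curve}
Let $(u,\xi)\in\Lambda_f$. There is a semi-algebraic curve with $\|x(t)\|=t$ such that $x(t)/t\to\xi$ and $\nabla f(x(t))\to u$ as $t\to\infty$. Along every such curve, $f(x(t))/t\to\langle u,\xi\rangle$. In particular, $f_D(\xi)=0$.
\end{lemma}

\begin{proof}
Apply curve selection at $(0,\xi,u)$ to the set of triples $(1/\|x\|,x/\|x\|,\nabla f(x))$. The Puiseux expansion gives $x'(t)\to\xi$. Hence $\frac{\dd}{\dd t}f(x(t))\to\langle u,\xi\rangle$, and so $f(x(t))/t$ has the same limit. Finally, $f_D(\xi)=\lim f(x(t))/t^D=0$.
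\end{proof}

\begin{lemma}\label{normal}
If $s\mapsto(u(s),\xi(s))$ is a Nash curve in $\Lambda_f$, then $\langle u'(s),\xi(s)\rangle=0$.
\end{lemma}

\begin{proof}
Choose semi-algebraically a minimizer $x(t,s)$ of $\|\nabla f(x)-u(s)\|+\|x/t-\xi(s)\|$ on the sphere $\|x\|=t$. By Lemma~\ref{curve}, for each $s$ we have $x/t\to\xi$, $\nabla f(x)\to u$ and $f(x)/t\to\langle u,\xi\rangle$. For all but finitely many $s$, Lemma~\ref{difflimit} lets us pass to the limit in
$$\frac{\partial}{\partial s}\frac{f(x)}{t}=\Big\langle\nabla f(x),\frac{\partial}{\partial s}\frac{x}{t}\Big\rangle.$$
This gives $\langle u,\xi\rangle'=\langle u,\xi'\rangle$, that is, $\langle u',\xi\rangle=0$. Continuity extends the identity to all $s$.
\end{proof}

The following rescaling adapts to gradients the argument of Jelonek and Laso\'n \cite{JL} for producing polynomial curves.

\begin{lemma}\label{rescale}
For $(u,\xi)\in\Lambda_f$ there is a non-affine polynomial $g$ such that
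$$u\in\nabla g(\R^n)\subset\partial f(\infty;\xi).$$
Every such $g$ satisfies $\nabla g(\R^n)\subset u+\xi^\perp$.
\end{lemma}

\begin{proof}
Take $x_k\to\infty$ with $x_k/\|x_k\|\to\xi$ and $\nabla f(x_k)\to u$. For $\epsilon_k>0$ write
$$g_k(y):=\frac{f(x_k+\epsilon_ky)-f(x_k)}{\epsilon_k}=\langle\nabla f(x_k),y\rangle+\sum_{j=2}^D\epsilon_k^{j-1}H_{jk}(y),$$
where $H_{jk}$ is a form of degree $j$ and $H_{Dk}=f_D$. Fix a norm on polynomials of degree at most $D$, and choose $\epsilon_k$ so that $\sum_j\epsilon_k^{j-1}\|H_{jk}\|=1$. Then $\epsilon_k$ is bounded, and a subsequence of $g_k$ converges to a non-affine polynomial $g$ with $\nabla g(0)=u$. For each $y$,
$$\nabla g(y)=\lim\nabla f(x_k+\epsilon_ky)\in\partial f(\infty;\xi).$$
The last assertion is Lemma~\ref{normal} for the curves $s\mapsto(\nabla g(sy),\xi)$.
\end{proof}

\begin{definition}\label{ruled}
A closed semi-algebraic set $K\subset\R^n$ is {\em tangentially ruled} if the following hold.
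\begin{enumerate}[{\rm(R1)}]
\item $K$ is a union of half-lines.
\item Every Nash hypersurface $M\subset K$ has a dense set of points $u$ with this property: some half-line $u+\R_+v\subset K$ has an initial segment in $M$ along which the tangent hyperplane of $M$ is constant.
\end{enumerate}
\end{definition}

\begin{theorem}[necessary conditions]\label{necessary}
Let $K:=\partial f(\infty)$, where $f$ is a non-affine polynomial.
\begin{enumerate}[{\rm(i)}]
\item $K$ has empty interior, and every Nash hypersurface in $K$ is developable.
\item Each point of $\partial f(\infty;\xi)$ lies in an unbounded connected set $F\subset\partial f(\infty;\xi)$ whose interior relative to its affine hull is dense in $F$.
\item If $K$ contains no flat disc, then $K$ is tangentially ruled.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $M\subset K$ be a Nash manifold. Choose a semi-algebraic map $\xi$ on $M$ with $(u,\xi(u))\in\Lambda_f$. It is Nash on a dense open subset, where it is normal to $M$ by Lemma~\ref{normal}. Thus $\dim M<n$. If $\dim M=n-1$, then $\xi$ is a Gauss map on this subset. Its values lie in $\{f_D=0\}\cap\Sp^{n-1}$, which has dimension at most $n-2$. So the curvature vanishes on a dense set, and hence everywhere.

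(ii) Let $u\in\partial f(\infty;\xi)$. Among the polynomials $g$ of Lemma~\ref{rescale}, choose one for which the affine hull of $F:=\nabla g(\R^n)$ has the least dimension $r$. In suitable orthonormal coordinates,
$$g(y)=\langle u,y\rangle+g_1(y_1,\ldots,y_r),$$
where $g_1$ is non-affine and $0\in\nabla g_1(\R^r)$. The set $F$ is connected and unbounded. By the inverse function theorem, it suffices to show that $\det\nabla^2g_1\not\equiv0$.

Suppose the contrary; then $r\ge2$. Let $y$ be a point where $\nabla^2g_1$ has maximal rank. By Lemma~\ref{fibers}, $\nabla g_1$ is constant on a segment through $y$. Being polynomial, it is constant on a whole line, so $\nabla g_1(y)\in\partial g_1(\infty)$. Such points $y$ are dense, whence $\partial g_1(\infty)=\cl\nabla g_1(\R^r)\ni0$. Lemma~\ref{rescale}, applied to $g_1$, gives a non-affine $g_2$ such that $0\in\nabla g_2(\R^r)\subset\cl\nabla g_1(\R^r)$ and $\nabla g_2(\R^r)$ lies in a hyperplane of $\R^r$. As $\partial f(\infty;\xi)$ is closed, replacing $g_1$ by $g_2$ contradicts the minimality of $r$.

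(iii) Now each set $F$ in (ii) is an unbounded interval of a line. Thus every $u\in\partial f(\infty;\xi)$ is the endpoint of a half-line in $\partial f(\infty;\xi)$, which gives (R1).

Let $M\subset K$ be a Nash hypersurface. After deleting a nowhere dense subset, $M$ is open in $K$. Consider the points $u\in M$ for which some $\xi$ with $(u,\xi)\in\Lambda_f$ is not normal to $M$. By the selection argument in (i), this semi-algebraic set has empty interior in $M$, and we delete its closure as well. For a remaining point $u$, take $\xi$ and a half-line $u+\R_+v\subset\partial f(\infty;\xi)$. An initial segment lies in $M$, and $\xi$ is normal to $M$ along it. This proves (R2).
\end{proof}

\section{Prescribing the subdifferential at infinity}\label{S4}

Let $A$ and $G$ be Nash functions on an open semi-algebraic set $O\subset\R^n$. At points where $\nabla G\ne0$, put
$$\ell_{A,G}(x):=\nabla A(x)+\R_+\nabla G(x).$$
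For a semi-algebraic set $E\subset\{x\in O\mid G(x)=0,\ \nabla G(x)\ne0\}$, define the closed set
$$\LL(A,G;E):=\{u\mid\exists\,x_k\in E,\ x_k\to\infty,\ \exists\,u_k\in\ell_{A,G}(x_k),\ u_k\to u\}.$$
We call a finite union of such sets {\em admissible}. The aim of this section is the following result.

\begin{theorem}[realization]\label{realize}
Every admissible set is the subdifferential at infinity of a non-affine polynomial on $\R^n$.
\end{theorem}

We treat polynomial, rational and Nash data in turn. Replacing a thin semi-algebraic set by a very close algebraic one is in the spirit of Ferrarotti, Fortuna and Wilson \cite{FFW}. Here gradients must be preserved too, and no additional limits may appear. Unwanted half-lines will be removed by sliding them along themselves to infinity.

For half-lines $\ell=u+\R_+v$ and $\ell'=u'+\R_+v'$ with unit vectors $v,v'$, let
$$\dev(\ell,\ell'):=\|u-u'\|+(1+\|u\|)\|v-v'\|.$$

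\begin{remark}\label{close}
Let $\dev(\ell_k,\ell_k')\to0$ and $\sigma_k\ge0$. If one of the sequences $u_k+\sigma_kv_k$ and $u_k'+\sigma_kv_k'$ converges, then $\sigma_k=O(1+\|u_k\|)$. Hence the other sequence has the same limit.
\end{remark}

\begin{lemma}\label{balls}
Suppose that $\nabla G\ne0$ on $O$. Let $w\colon O\to(0,\infty)$ be continuous and semi-algebraic, and let $Z\subset O$ be semi-algebraic and closed in $\R^n$. There is $c>0$ such that, for large $x\in Z$, the ball $B_x:=\B_{\rho(x)^{-c}}(x)$ lies in $O$ and has the following properties.
\begin{enumerate}[{\rm(i)}]
\item Every $y\in B_x$ satisfies $w(y)\le2w(x)$ and
$$\dev(\ell_{A,G}(x),\ell_{A,G}(y))\le1/\rho(x),\qquad\|\nabla G(y)-\nabla G(x)\|\le\tfrac12\|\nabla G(x)\|.$$
\item $G(B_x)\supset[G(x)-\rho(x)^{-2c},\,G(x)+\rho(x)^{-2c}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r(x)$ be the supremum of the radii $r\le1$ for which $\B_r(x)\subset O$ and (i) holds on $\B_r(x)$. This semi-algebraic function is locally bounded away from zero. By Lemma~\ref{tempered}, there is $c$ such that $\rho^{-c}<\min\{r,\frac12\|\nabla G\|\}$ for large $x\in Z$. This gives (i). Integration along the diameter of $B_x$ parallel to $\nabla G(x)$ gives (ii).
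\end{proof}

\begin{lemma}[polynomial data]\label{cubic}
Let $A$ and $P$ be polynomials with $\nabla P\ne0$ on $V:=\{P=0\}$. For all large integers $m$, the polynomial $f:=A+\rho^mP^3$ is non-affine and $\partial f(\infty)=\LL(A,P;V)$.
\end{lemma}

\begin{proof}
Choose $b\ge1$ and $R$ such that
$$|A|+\|\nabla A\|\le\rho^b,\qquad|P|+\|\nabla P\|\ge2\rho^{-b}\qquad\text{for }\|x\|\ge R.$$
On the closed set $Z:=\{\|x\|\ge R,\ |P|\le\rho^{-b}\}$ we have $\|\nabla P\|\ge\rho^{-b}$. Let $c$ be given by Lemma~\ref{balls} with $O=\{\nabla P\ne0\}$, $G=P$ and $w=1$. Take $m>6(b+c)+\max\{\deg A,1\}$. Then $f$ is non-affine, and on $O$,
\begin{equation}\label{grad}
\nabla f=\nabla A+\sigma\frac{\nabla P}{\|\nabla P\|}+e,\qquad\sigma:=3\rho^mP^2\|\nabla P\|,\quad e:=2m\rho^{m-1}P^3x.
\end{equation}
Along any sequence tending to infinity,
\begin{equation}\label{error}
\|\nabla P\|\ge\tfrac14\rho^{-b}\ \text{ and }\ \sigma=O(\rho^b)\quad\Longrightarrow\quad e\to0.
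\end{equation}
Indeed, the hypotheses give $P^2=O(\rho^{2b-m})$, and so $e=O(\rho^{3b-m/2})$.

Let $u\in\partial f(\infty)$. Along a curve $x=x(t)$ from Lemma~\ref{curve} we have $f=O(t)$, so $\rho^mP^3=O(\rho^b)$. Hence eventually $x\in Z$ and $|P(x)|\le\rho^{-2c}$. Moreover $e=O(\rho^b)$, so $\sigma=O(\rho^b)$ by \eqref{grad}, and $e\to0$ by \eqref{error}. Thus $u$ is a limit of points of $\ell_{A,P}(x(t))$. By Lemma~\ref{balls}(ii), the ball $B_{x(t)}$ meets $V$. Lemma~\ref{balls}(i) and Remark~\ref{close} now give $u\in\LL(A,P;V)$.

Conversely, suppose that $x_k\in V$, $x_k\to\infty$, $\sigma_k\ge0$ and
$$\nabla A(x_k)+\sigma_k\nabla P(x_k)/\|\nabla P(x_k)\|\to u.$$
Then $\sigma_k=O(\rho(x_k)^b)$. The function $\sigma$ vanishes at $x_k$. By Lemma~\ref{balls}, its maximum on $B_{x_k}$ is at least $\rho(x_k)^{m-4c-b}$ for large $k$, and this exceeds $\sigma_k$. So $\sigma(y_k)=\sigma_k$ for some $y_k\in B_{x_k}$. By \eqref{grad}, \eqref{error} and Remark~\ref{close}, $\nabla f(y_k)\to u$.
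\end{proof}

\begin{lemma}[rational data]\label{rational}
Let $p$ and $\Delta\not\equiv0$ be polynomials with $\nabla p\ne0$ on $O:=\{\Delta\ne0\}$. Let $A\in\R[x][1/\Delta]$ and $\Sigma:=O\cap\{p=0\}$. Then there are polynomials $\widetilde A$ and $P$, with $\nabla P\ne0$ on $V:=\{P=0\}$, such that $\LL(\widetilde A,P;V)=\LL(A,p;\Sigma)$.
\end{lemma}

\begin{proof}
Put $K:=\LL(A,p;\Sigma)$ and $w:=\Delta^{-2}$. The sets $Z_j:=\{x\in O\mid w\le\rho^j\}$ are closed in $\R^n$.

\subsubsection*{Step 1: $K=\LL(A,p;\Sigma\cap Z_j)$ for some positive integer $j$}
For $t\ge1$, the compact set $K\cap\B_t(0)$ is covered by the open $1/t$-neighborhoods of the half-lines $\ell_{A,p}(x)$ with $x\in\Sigma$ and $\|x\|\ge t$. Finitely many of them suffice. Let $b(t)$ be the infimum of the numbers $b\ge0$ such that those with $w(x)\le b$ suffice. This function is finite and semi-algebraic, so $b(t)<t^j$ for some $j$ and all large $t$. The claim follows, since $t^j\le\rho(x)^j$ when $\|x\|\ge t$.

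\subsubsection*{Step 2: moving the hypersurface}
Let $c$ be given by Lemma~\ref{balls} with $G=p$ and $Z=Z_{j+3}$. For $i\le j+3$ and large $x\in Z_i$ we have $B_x\subset Z_{i+1}$. For a positive integer $N$, choose a regular value $\lambda\in(0,1)$ of $\rho^N\Delta^2p$, and put
$$P:=\rho^N\Delta^2p-\lambda,\qquad q:=\lambda w\rho^{-N}.$$
Then $V=\{x\in O\mid p=q\}$. On $V$, the vector $\nabla P$ is nonzero and is a positive multiple of $\nabla p-\nabla q$.

On $Z_{j+4}$ the functions $w$, $\|\nabla w\|$, $\|\nabla A\|$ and $1/\|\nabla p\|$ are tempered. In particular, $|q|+\|\nabla q\|=O(\rho^{c_1-N})$ there, with $c_1$ independent of $N$. We may therefore fix $N$ so that, for large $x\in Z_{j+3}$, we have $|q|<\rho(x)^{-2c}$ on $B_x$ and
$$\dev(\ell_{A,p}(x),\ell_{A,P}(x))\le1/\rho(x)\qquad\text{if also }x\in V.$$
Now use Lemma~\ref{balls}(ii). For large $x\in\Sigma\cap Z_j$, the function $p-q$ changes sign on $B_x$, so $B_x$ meets $V\cap Z_{j+1}$. For large $x\in V\cap Z_{j+3}$, the ball $B_x$ meets $\Sigma$. Step 1, Lemma~\ref{balls}(i) and Remark~\ref{close} yield
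\begin{equation}\label{sandwich}
K\subset\LL(A,P;V\cap Z_{j+1})\subset\LL(A,P;V\cap Z_{j+3})\subset K.
\end{equation}

\subsubsection*{Step 3: removing the other half-lines}
Let $\psi:=(w\rho^{-j-2})^k$ for a positive integer $k$. Both $\rho$ and $\Delta$ divide $\lambda+P$. Hence, near $V$, the function $A+\psi P$ is a polynomial in $x$ and $1/(\lambda+P)$. Replace $1/(\lambda+P)$ by $(\lambda-P)/\lambda^2$, which has the same value and gradient on $V$. We obtain a polynomial $\widetilde A$ with
$$\nabla\widetilde A=\nabla A+\psi\nabla P\qquad\text{on }V.$$
Since $\psi>0$, we have $\ell_{\widetilde A,P}\subset\ell_{A,P}$ on $V$.

The functions $\|\nabla A\|$ and $\|\nabla P\|^{\pm1}$ are tempered on the closed set $V$. Also $\psi\le\rho^{-k}$ on $V\cap Z_{j+1}$, and $\psi\ge\rho^k$ on $V\setminus Z_{j+3}$. Take $k$ large. As $x\to\infty$ in the first set, $\psi\nabla P\to0$. As $x\to\infty$ in the second, the distance from the origin to $\ell_{\widetilde A,P}(x)$ is at least $\psi\|\nabla P\|-\|\nabla A\|$, which tends to infinity. Together with \eqref{sandwich}, this gives $\LL(\widetilde A,P;V)=K$.
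\end{proof}

\begin{lemma}[Nash data]\label{nash}
Every nonempty admissible set is of the form $\LL(A,p;\Sigma)$, with $A,p,\Delta,\Sigma$ as in Lemma~\ref{rational}.
\end{lemma}

\begin{proof}
Let $K=\bigcup_i\LL(A_i,G_i;E_i)$. Write $x=(x',x_n)$ and $\partial_n:=\partial/\partial x_n$.

\subsubsection*{Step 1: reduction to graphs}
Replace $E_i$ by the set of $y\in\{G_i=0,\ \nabla G_i\ne0\}$ for which some $x\in E_i$ satisfies
$$\|x-y\|<1,\qquad\dev(\ell_{A_i,G_i}(x),\ell_{A_i,G_i}(y))<1/\rho(x).$$
By Remark~\ref{close} this does not change $K$, and $E_i$ becomes a Nash hypersurface. By continuity, deleting nowhere dense subsets of the $E_i$ does not change $K$ either.

After an orthogonal change of coordinates, all $E_i$ lie in the zero set of a polynomial that is monic in $x_n$. Decomposing into cells, we may assume that $E_i$ is the graph of a Nash function $\varphi_i$ on a nonempty open set $\Omega_i\subset\R^{n-1}$, and that $\partial_nG_i$ has constant sign $s_i=\pm1$ on $E_i$. Let $\alpha_i(x')$ and $\beta_i(x')$ be the values of $A_i$ and $\partial_nA_i$ at $(x',\varphi_i(x'))$. With the index omitted, the half-line at this point is
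\begin{equation}\label{graphline}
U+\R_+\,s\,(-\nabla\varphi,1),\qquad U:=(\nabla\alpha-\beta\nabla\varphi,\ \beta).
\end{equation}

\subsubsection*{Step 2: an algebraic model}
Consider the semi-algebraic set of all tuples
$$(x',\varphi_i(x'),\alpha_i(x'),\beta_i(x'),s_i,i),\qquad x'\in\Omega_i.$$
Write it as a finite union of sets $\{h=0,\ g_1>0,\ldots,g_l>0\}$, and replace each inequality $g_j>0$ by the equation $z_j^2g_j=1$ in a new variable. This gives a real algebraic set $Y$ which projects onto our set with finite fibers. We regard $\varphi,\alpha,\beta,s,i$ as coordinate functions on $Y$.

Let $\R[Y]$ be the ring of polynomial functions on $Y$, and let $\mathcal R:=\R[Y]\otimes_{\R[x']}\R(x')$. This algebra is nonzero and reduced. Since $\dim Y=n-1$, each coordinate is algebraic over $\R(x')$. Thus $\mathcal R$ is a finite product of finite field extensions of $\R(x')$. An element generates $\mathcal R$ over $\R(x')$ exactly when it separates the finitely many $\R(x')$-homomorphisms into an algebraic closure. Hence a generator $\theta$ exists, and $\varphi+\epsilon\theta$ is a generator for all but finitely many $\epsilon\in\R(x')$.

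Let $\eta$ be any generator and $p_\eta$ its monic minimal polynomial. Clearing denominators gives a nonzero $\Delta_\eta\in\R[x']$ and an isomorphism
\begin{equation}\label{iso}
\R[Y][1/\Delta_\eta]\cong\R[x'][1/\Delta_\eta][x_n]/(p_\eta),\qquad\eta\mapsto x_n,
\end{equation}
with the discriminant of $p_\eta$ invertible. Consequently, over $\{\Delta_\eta\ne0\}$, the map $(x',\eta)$ identifies $Y$ with the real zero set of $p_\eta$, on which $\partial_np_\eta\ne0$.

Apply this to $\theta$. The set $Y':=Y\cap\{\Delta_\theta\ne0\}$ is a Nash manifold with local coordinates $x'$, and $i$ is locally constant on it. Take gradients on $Y'$ in these coordinates. Then $K$ is the set of limits of points of the half-lines \eqref{graphline}, formed on $Y'$, as $(x',\varphi)\to\infty$.

\subsubsection*{Step 3: separating the sheets}
The function $\omega:=1+\|x'\|^2+\Delta_\theta^{-2}$ has compact sublevel sets on $Y'$, because $p_\theta$ is monic. By Lemma~\ref{tempered}, every continuous semi-algebraic function on $Y'$ is bounded by some $C\omega^c$. Put $\eta:=\varphi+\kappa\omega^{-N}\theta$. For $N$ large and then for all small $\kappa>0$, we get
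$$|\eta-\varphi|+\rho(x',\varphi)\,(1+|\beta|+\|U\|)\,\|\nabla\eta-\nabla\varphi\|\le1\qquad\text{on }Y'.$$
Choose such a $\kappa$ for which $\eta$ is a generator. Replacing $\varphi$ by $\eta$ moves the base point by at most $1$, and changes the half-line \eqref{graphline} by a deviation of at most $1/\rho(x',\varphi)$. So the set of limits is still $K$. It remains $K$ after we delete $\{\Delta_\eta=0\}$, where $\Delta_\eta$ is chosen divisible by $\Delta_\theta$ and by the polynomial $\Delta_\theta^2\omega$.

\subsubsection*{Step 4: the rational data}
Let $\Sigma:=\{\Delta_\eta\ne0,\ p_\eta=0\}\subset\R^n$. By \eqref{iso}, the functions $\alpha,\beta,s$ are restrictions to $\Sigma$ of elements $\tilde\alpha,\tilde\beta,\tilde s$ of $\R[x][1/\Delta_\eta]$. Choose $k$ so large that $H:=\Delta_\eta^{2k}\,\tilde s\,\partial_np_\eta$ and $p:=Hp_\eta$ are polynomials, and set
$$\Delta:=\Delta_\eta\,H\,\partial_np,\qquad A:=\tilde\alpha+(\tilde\beta-\partial_n\tilde\alpha)\frac{p_\eta}{\partial_np_\eta}\in\R[x][1/\Delta].$$
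On $\Sigma$ we have $A=\alpha$ and $\partial_nA=\beta$, and $\partial_np$ has sign $s$. Thus $\ell_{A,p}$ is the half-line \eqref{graphline} with $\eta$ in place of $\varphi$. Finally, $\Sigma=\{\Delta\ne0,\ p=0\}$, and $\nabla p\ne0$ wherever $\Delta\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{realize}]
The empty set is realized by $\|x\|^2$. For any other admissible set, apply Lemmas~\ref{nash}, \ref{rational} and~\ref{cubic}, in this order.
\end{proof}

\section{Characterizations of subdifferentials at infinity}\label{S5}

We first show that Theorem~\ref{necessary}(i) is the only restriction on semi-algebraic subsets of $\partial f(\infty)$.

\begin{theorem}\label{contain}
A semi-algebraic set $S\subset\R^n$ is contained in $\partial f(\infty)$ for some polynomial $f$ if and only if $S$ has empty interior and every Nash hypersurface in $S$ is developable.
\end{theorem}

\begin{proof}
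{\em Necessity.} This is Theorem~\ref{necessary}(i), the affine case being trivial.

{\em Sufficiency.} Partition $S$ into connected Nash manifolds $M$, each with a Nash unit normal field $\xi$ of rank at most $n-2$. For $\dim M=n-1$ this is the hypothesis. For smaller $M$, choose $\xi$ orthogonal also to a fixed nonzero vector. By Theorem~\ref{realize}, it suffices to cover a dense subset of each $M$ by an admissible set.

On $M\times(0,\infty)$ consider the map
$$\Psi(u,t)=(x,a):=(t\xi(u),\,t\langle u,\xi(u)\rangle).$$
It satisfies $\dd a=\langle u,\dd x\rangle$. So its generic rank $r$ is at most $n-1$, and generic tangent spaces of its image project injectively to the $x$-space. Up to a set of smaller dimension, the image is therefore a finite union of graphs
$$C=\{(x',\gamma(x'),h(x'))\mid x'\in\Omega\}.$$
Here $x=(x',x'')\in\R^r\times\R^{n-r}$ after a permutation of the coordinates, $\Omega$ is an open cone, and $\gamma=(\gamma_{r+1},\ldots,\gamma_n)$ and $h$ are Nash and positively homogeneous of degree one.

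For $u=(u',u'')$ in a dense subset of $M$, the map $\Psi$ is a submersion into one such $C$ near $(u,1)$. The identity $\dd a=\langle u,\dd x\rangle$ then reads $u'=\nabla h(x')-D\gamma(x')^{T}u''$. Put
$$A(x):=h(x')+\tfrac12\|x''-\gamma(x')\|^2,\qquad G(x):=x_n-\gamma_n(x').$$
Let $z$ be $u''$ with its last coordinate replaced by $0$. At the points $(tx',t\gamma(x')+z)$, $t>0$, we have $G=0$ and $\nabla A+u_n\nabla G=u$. Hence $u\in\LL(A,G;\{G=0\})\cup\LL(A,-G;\{G=0\})$.
\end{proof}

To realize a set exactly, we use parametrized families of half-lines.

\begin{lemma}\label{family}
Let $\Gamma$ be a Nash manifold and let $b,v\colon\Gamma\to\R^n$ be Nash maps, with $v$ nowhere zero. Suppose that there are Nash maps $\xi\colon\Gamma\to\Sp^{n-1}$, $y\colon\Gamma\to\R^n$ and $\phi\colon\Gamma\to\R$ such that $x(\tau,t):=t\xi(\tau)+y(\tau)$ is an immersion of $\Gamma\times(0,\infty)$ and
\begin{equation}\label{pfaff}
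\langle x,v\rangle=0,\qquad\langle x,\dd v\rangle=0,\qquad\langle x,\dd b\rangle=\dd\phi.
\end{equation}
Then $\cl\bigcup_{\tau\in\Gamma}(b(\tau)+\R_+v(\tau))$ is admissible.
\end{lemma}

\begin{proof}
With $a:=\langle x,b\rangle-\phi$, the conditions give $\dd a=\langle b,\dd x\rangle$ and $\langle v,\dd x\rangle=0$. The map $x$ has finite fibers, so its domain splits into finitely many Nash manifolds, each mapped diffeomorphically onto a Nash submanifold $E\subset\R^n$. Regard $a,b,v$ as maps on $E$. Let $\pi$ be a Nash retraction of a neighborhood onto $E$, and put
$$A(z):=a(\pi z)+\langle b(\pi z),z-\pi z\rangle,\qquad G(z):=\langle v(\pi z),z-\pi z\rangle.$$
On $E$ we have $G=0$, $\nabla A=b$ and $\nabla G=v$. The union of the sets $\LL(A,G;E)$ is closed and lies in the stated closure. Letting $t\to\infty$ with $\tau$ fixed shows that it contains each half-line.
\end{proof}

\begin{theorem}\label{classify}
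Let $K\subset\R^n$ be a closed semi-algebraic set containing no flat disc. If $n\ge5$, assume that the local dimension of $K$ is everywhere at most $2$ or equal to $n-1$. Then $K=\partial f(\infty)$ for some non-affine polynomial $f$ if and only if $K$ is tangentially ruled.
\end{theorem}

\begin{proof}
{\em Necessity.} This is Theorem~\ref{necessary}(iii).

{\em Sufficiency.} The set $K$ is the closure of a finite union of Nash manifolds $M$, each open in $K$ and of dimension $1$, $2$ or $n-1$. By Theorem~\ref{realize}, it suffices to cover a dense subset of each $M$ by an admissible subset of $K$. We may thus delete nowhere dense semi-algebraic subsets of $M$ and split it into finitely many open pieces, and we do so freely.

Choose a Nash unit vector field $v$ on $M$ with $u+\R_+v(u)\subset K$. Initial segments of these half-lines lie in $M$, since $M$ is open in $K$. If $\dim M=n-1$, we also arrange, using (R2), that $M$ has a Nash Gauss map $\xi$ of constant rank with $\dd\xi(v)=0$.

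We claim that the derivative $\dot v$ of $v$ in the direction $v$ vanishes. This is clear if $\dim M=1$. If $\dim M=n-1$, the fibers of $\xi$ are locally affine by Lemma~\ref{fibers}, and they contain no flat disc. So they are locally segments directed by $v$. This proves the claim and shows that $\xi$ has rank $n-2$.

Now let $\dim M=2$, and suppose that $\dot v\ne0$ on an open set. For small $s>0$, the map $u\mapsto u+sv(u)$ locally sends $M$ into $M$. The tangent plane at $u+sv(u)$ therefore contains $v(u)$ and $v(u)+s\dot v(u)$. As $\dot v\perp v$, it is the plane spanned by $v(u)$ and $\dot v(u)$, which does not depend on $s$. Thus, on this open set, the derivative of the tangent plane in the direction $v$ is zero. An integral curve of $v$ is then a plane curve with nonzero curvature. Its tangent half-lines lie in $K$ and cover a flat disc, a contradiction.

By the claim, the map sending $u$ to the oriented line $u+\R v(u)$ has one-dimensional fibers. By cell decomposition, we may assume that it is a submersion with connected fibers onto a Nash cell $\Gamma$ of dimension $\dim M-1$. Each fiber is an open interval directed by $v=v(\tau)$, $\tau\in\Gamma$. We may also assume that either all these intervals have an initial endpoint, or none has. In the first case let $b(\tau)$ be that endpoint. In the second case the whole line lies in $K$; we choose a point $b(\tau)$ on it and use both directions $\pm v(\tau)$. We may take $b$ to be Nash. The resulting half-lines lie in $K$ and cover $M$, so it remains to verify the hypotheses of Lemma~\ref{family}.

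\subsubsection*{Case 1: $\dim M=1$}
Here $\Gamma$ is a point. Take any unit vector $\xi\perp v$, with $y=0$ and $\phi=0$.

\subsubsection*{Case 2: $\dim M=n-1$}
The Gauss map descends to an immersion $\xi\colon\Gamma\to\Sp^{n-1}$. The points $b(\tau)+sv(\tau)$, with $(\tau,s)$ in an open set, parametrize $M$. Hence $\langle\xi,v\rangle=0$, and $\langle\xi,\dd b+s\,\dd v\rangle=0$ for an interval of values of $s$. Thus \eqref{pfaff} holds with $y=0$ and $\phi=0$.

\subsubsection*{Case 3: $\dim M=2$ and $n\ge4$}
Identify $\Gamma$ with an interval. We may assume that $W(\tau):=\operatorname{span}\{v,v',b'\}$ has constant dimension and that $W^\perp$ has a Nash orthonormal frame. If $W^\perp$ has a nonconstant Nash unit section $\xi$, discard the zeros of $\xi'$ and take $y=0$, $\phi=0$. Such a section exists when $\dim W^\perp\ge2$: if two frame vectors $\xi_1,\xi_2$ are constant, normalize $\xi_1+\tau\xi_2$.

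In the remaining case $n=4$, and $v,v',b'$ form a basis of $\xi^\perp$ for a constant unit vector $\xi$. Define $y\in\xi^\perp$ by
$$\langle y,v\rangle=\langle y,v'\rangle=0,\qquad\langle y,b'\rangle=\phi'.$$
For at least one of the choices $\phi=\tau$ and $\phi=\tau^2$, the map $y$ is nonconstant. After we discard the zeros of $y'$, the map $t\xi+y(\tau)$ is an immersion satisfying \eqref{pfaff}.
\end{proof}

\begin{corollary}\label{low}
\begin{enumerate}[{\rm(i)}]
\item A subset of $\R^2$ is the subdifferential at infinity of a non-affine polynomial if and only if it is a finite, possibly empty, union of half-lines.
\item A subset of $\R^3$ containing no flat disc is the subdifferential at infinity of a non-affine polynomial if and only if it is a closed semi-algebraic union of half-lines in which every Nash surface has zero Gaussian curvature.
\end{enumerate}
\end{corollary}

\begin{proof}
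(i) By Theorem~\ref{necessary}, $\partial f(\infty)$ has dimension at most one and is a closed union of half-lines. These lie on finitely many lines, and on each line two half-lines suffice. Conversely, a finite union of half-lines is tangentially ruled.

(ii) The conditions are necessary by Theorem~\ref{necessary}. On a surface of zero curvature the second fundamental form has rank at most one, so the direction of any segment in the surface lies in its kernel. The tangent plane is therefore constant along the segment. A Nash surface in the given set is open in that set away from a nowhere dense subset, so (R1) implies (R2). Apply Theorem~\ref{classify}.
\end{proof}

\begin{example}
(i) The parabola $u_1=u_2^2$ is the non-properness set of $(x_1+x_1^2x_2^2,\,x_1x_2)$; compare \cite{JL}. The unit circle is the subdifferential at infinity of the Nash function $\sqrt\rho$ on $\R^2$. No arc of either curve lies in the subdifferential at infinity of a polynomial on $\R^2$.

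(ii) The saddle $S:=\{u_3=u_1u_2\}\subset\R^3$ is a union of lines. By Theorem~\ref{contain}, no open piece of it lies in the subdifferential at infinity of a polynomial on $\R^3$. By Theorem~\ref{classify}, $S\times\{0\}$ is exactly the subdifferential at infinity of a polynomial on $\R^4$.
\end{example}

The construction also realizes many sets that contain flat discs.

\begin{proposition}\label{convex}
Let $K\subset\R^n$ be a closed semi-algebraic subset of a hyperplane, with $K+\R_+v=K$ for some $v\ne0$. Then $K=\partial f(\infty)$ for a non-affine polynomial $f$. Consequently, a nonempty convex set is the subdifferential at infinity of a non-affine polynomial if and only if it is closed, semi-algebraic and unbounded, and has empty interior.
\end{proposition}

\begin{proof}
Adding a linear function to $f$ translates $\partial f(\infty)$, and rotating the variables rotates it. So we may assume that $K\subset\{u_n=0\}$ and that $v$ is the $(n-1)$-th basis vector. Then $K$ is a finite union of families of half-lines
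$$(\tau,h(\tau),0)\pm\R_+v,\qquad\tau\in\Gamma,$$
where $\Gamma\subset\R^{n-2}$ is a Nash manifold, $h$ is Nash, and the sign is fixed in each family. Lemma~\ref{family} applies with $x=(\tau,0,t)$ and $\phi=\frac12\|\tau\|^2$, and Theorem~\ref{realize} gives $f$.

A closed unbounded convex set has a nonzero recession direction, and it lies in a hyperplane if its interior is empty. This gives sufficiency in the second assertion. Necessity follows from Theorem~\ref{necessary}(i) and (ii).
\end{proof}

\section{Applications in optimization}\label{S6}

Let $f$ be a polynomial of degree $D$. For unconstrained problems, the hypothesis of \cite[Theorems 6.4 and 6.5]{KNP} is
\begin{equation}\label{H}
f\text{ is bounded below and }0\notin\partial f(\infty).\tag{A}
\end{equation}
It forces $D\ge2$. For $\xi\in\Sp^{n-1}$ put
$$f^\infty(\xi):=\liminf_{x\to\infty,\ x/\|x\|\to\xi}\frac{f(x)}{\|x\|}.$$
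By \cite[Theorem 6.4]{KNP}, condition \eqref{H} implies that, for some $c>0$,
\begin{equation}\label{linear}
f(x)\ge c\|x\|\qquad\text{for large }x.
\end{equation}
The converse follows from Lemma~\ref{curve}. Thus \eqref{H} holds exactly when $f^\infty>0$ on $\Sp^{n-1}$.

\subsection{Weak sharp minima at infinity}
Under \eqref{H}, call $\xi$ a {\em direction of linear growth} if $f^\infty(\xi)<\infty$. These are the directions in which the order of \eqref{linear} cannot be improved: outside any conic neighborhood of them, $f(x)/\|x\|\to\infty$.

\begin{theorem}\label{growth}
A polynomial of degree $D$ in two variables satisfying \eqref{H} has at most $D/4$ directions of linear growth. For every $m\ge1$, some polynomial of degree $4m$ in two variables satisfies \eqref{H} and has exactly $m$ such directions.
\end{theorem}

The proof compares orders of contact of Puiseux roots, as in the tree model of Kuo and Lu \cite{KL}. The point is that each direction of linear growth uses four roots, and that opposite directions cannot share them.

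\begin{proof}
The second assertion is given by Examples~\ref{even} and~\ref{odd} below. We prove the first.

Denote the variables by $x,y$, and rotate them so that $f_D(0,1)\ne0$. Let $\mathbb K$ be the algebraically closed field of complex Puiseux series $\gamma=\sum c_qx^q$ convergent at infinity. Let $\deg\gamma$ be the largest exponent that occurs, with $\deg0=-\infty$. Then
$$f=f_D(0,1)\prod_{j=1}^D(y-\gamma_j),\qquad\gamma_j\in\mathbb K,\quad\deg\gamma_j\le1.$$
For $k\in\mathbb Z$, the formula $\gamma^{[k]}:=\sum c_q\exp(\mathrm i\pi kq)x^q$ defines a degree-preserving automorphism of $\mathbb K$ that sends $x$ to $(-1)^kx$. Call $\gamma$ {\em $k$-real} if $\gamma^{[k]}$ has real coefficients. In that case $t\mapsto((-1)^kt,\gamma^{[k]}(t))$ is a real curve for large $t>0$, and $f$ equals $f(x,\gamma)^{[k]}(t)$ along it.

For a root $\gamma$, let $\delta(\gamma)$ be the unique real solution of
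\begin{equation}\label{radius}
\sum_{j=1}^D\max\{\delta,\deg(\gamma-\gamma_j)\}=1.
\end{equation}
It exists because the left side increases continuously and strictly from $-\infty$ to $\infty$. Clearly $\delta(\gamma)\le1/D<1$. Let $\hat\gamma$ be the finite sum of the terms of $\gamma$ with exponent greater than $\delta(\gamma)$. By \eqref{radius},
\begin{equation}\label{trunc}
\deg f(x,\hat\gamma)\le1.
\end{equation}
Say that $\gamma$ {\em belongs to} $\xi\in\Sp^1$ if, for some $k$, the series $\hat\gamma$ is $k$-real and $\xi$ is a positive multiple of $(-1)^k(1,c_1)$. Here $c_1$ is the coefficient of $x$ in $\gamma$.

\subsubsection*{Claim 1: if $\hat\gamma$ is $k$-real, the least common denominator $e$ of its exponents is even}
We put $e=1$ if $\hat\gamma=0$. Substitute $t=s^e$ in the real curve defined by $\hat\gamma$. Its coordinates become real Laurent polynomials in $s$. Along it, $f$ is a Laurent polynomial of degree at most $e$, by \eqref{trunc}. By \eqref{linear}, it is at least $c|s|^e$ both as $s\to+\infty$ and as $s\to-\infty$. Hence $e$ is even.

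\subsubsection*{Claim 2: a root belongs to at most one direction}
If $\hat\gamma$ is both $k$-real and $k'$-real, then $(k-k')q\in\mathbb Z$ for all its exponents $q$. Thus $e$ divides $k-k'$, and Claim~1 gives $(-1)^k=(-1)^{k'}$.

\subsubsection*{Claim 3: at least four distinct roots belong to each direction $\xi$ of linear growth}
We have $f_D(\xi)=0$, so $\xi_1\ne0$. Choose $k$ with $(-1)^k\xi_1>0$. Curve selection gives a $k$-real series $\beta$ whose curve has direction $\xi$ and which satisfies $\deg f(x,\beta)\le1$. By \eqref{linear}, no root is $k$-real, so $\beta$ is not a root.

Let $\gamma$ be a root minimizing $\delta':=\deg(\beta-\gamma)$. The ultrametric inequality gives
$$\deg(\beta-\gamma_j)=\max\{\delta',\deg(\gamma-\gamma_j)\}\qquad\text{for all }j.$$
Summing and comparing with \eqref{radius}, we get $\delta'\le\delta(\gamma)$. So $\hat\gamma$ is a truncation of $\beta$, and $\gamma$ belongs to $\xi$.

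Define $\gamma^*$ by requiring that $(\gamma^*)^{[k]}$ be the complex conjugate of $\gamma^{[k]}$. The automorphisms $\gamma\mapsto\gamma^*$ and $\gamma\mapsto\gamma^{[2]}$ fix $\R[x]$ and preserve exponents. They therefore permute the roots, with multiplicities, and commute with $\gamma\mapsto\hat\gamma$. The roots $\gamma$ and $\gamma^*$ are distinct, since $\gamma$ is not $k$-real, and both have truncation $\hat\gamma$. The two distinct roots $\gamma^{[2]}$ and $(\gamma^*)^{[2]}$ have truncation $\hat\gamma^{[2]}$. This series differs from $\hat\gamma$, because $e>1$. It is $(k-2)$-real and has the same coefficient $c_1$. So these four roots are distinct and belong to $\xi$.

There are at most $D$ roots, so Claims 2 and 3 give the bound.
\end{proof}

\begin{example}\label{even}
Let $n\ge2$ and $k\ge1$. Put
$$Q_1:=\prod_{j=1}^{k}(x_1-jx_n),\qquad Q_i:=\prod_{j=1}^{4k}(x_i-jx_n)\quad(2\le i\le n-1),$$
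$$f:=(Q_1^4-\|x\|^2)^2+\sum_{i=1}^{n-1}Q_i^2.$$
This polynomial has degree $D=8k$. The set $\Xi$ of common zeros of the $Q_i$ on $\Sp^{n-1}$ has $2k(4k)^{n-2}=\frac12(D/2)^{n-1}$ elements. We show that $f^\infty=1$ on $\Xi$ and $f^\infty=\infty$ elsewhere.

Suppose that $r:=\|x\|\to\infty$ and $f=O(r)$. Then each $Q_i$ is $O(r^{1/2})$, so every limit direction lies in $\Xi$. Also $Q_1^4=r^2+O(r^{1/2})$, so $f\ge Q_1^2=(1+o(1))r$.

Conversely, let $\xi\in\Xi$. On the plane spanned by $\xi$ and the first basis vector, $Q_i=0$ for $i\ge2$. If $\xi'\ne\xi$ is a nearby unit vector in this plane, then $Q_1^2(r\xi)=0$ and $Q_1^2(r\xi')>r$ for large $r$. So $Q_1^2=r$ at some point of the circular arc between $r\xi$ and $r\xi'$, and $f=r$ there. Thus $f^\infty(\xi)=1$.

For $n=2$ this gives $m=2k$ directions in degree $4m$.
\end{example}

\begin{example}\label{odd}
Let $n=2$, let $m$ be odd, and write $r:=\sqrt{x^2+y^2}$. For $m=1$ take $f:=x^2+(x^2-y)^2$. If $f=O(r)$, then $x^2\sim y\sim r$; and $f=y$ on the parabola $y=x^2$. So the only direction of linear growth is $(0,1)$, where $f^\infty=1$.

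For $m=2k+1\ge3$ put
$$Q:=\prod_{j=1}^k(x-jy),\qquad L:=x+yQ,\qquad W:=yQ^2+2xQ-y,$$
$$f:=W^2+(W^2-L)^2.$$
Then $\deg f=4m$ and $yW=L^2-r^2$. Suppose that $r\to\infty$ and $f=O(r)$. Then $W=O(r^{1/2})$, $L=W^2+O(r^{1/2})$ and $L^2=r^2+O(r^{3/2})$. Hence $W^2\sim L\sim r$. In particular $f^\infty\ge1$, and \eqref{H} holds.

The form $yQ$ has degree at least two and has $2k+2$ zeros on the unit circle, all simple. Let $\xi$ be any of the $m$ zeros other than $(1,0)$. Take a small arc around $\xi$ and dilate it by a large factor $r$. The dilated arc contains a subarc on which $L$ runs from $r$ to $2r$ and stays between these values.

Where $L=r$ we have $yW=0$. Here $y\ne0$, since otherwise the point would be $(r,0)$. So $W^2=0<L$. Where $L=2r$ we have $|W|\ge3r$, so $W^2>L$. Thus $W^2=L$ at some point of the subarc. At this point $f=L\le2r$, and therefore $f=L\sim r$. This shows that $f^\infty(\xi)=1$. By the first assertion of Theorem~\ref{growth}, there are no other directions of linear growth.
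\end{example}

\subsection{Stability}
Let $f$ satisfy \eqref{H}, and put $f_u:=f-\langle u,\cdot\rangle$. The {\em stability region} of $f$ is the open convex set
\begin{equation}\label{region}
\mathcal S(f):=\{u\mid f_u\text{ satisfies \eqref{H}}\}=\{u\mid\langle u,\xi\rangle<f^\infty(\xi)\ \text{for all }\xi\in\Sp^{n-1}\}.
\end{equation}
If $f_{u'}$ is bounded below for all $u'$ near $u$, then $f_u$ satisfies \eqref{linear}. So $\mathcal S(f)$ is the largest open set that can replace the ball $\B_\epsilon(0)$ in \cite[Theorem 6.5]{KNP}. By a {\em facet}, or a {\em side} when $n=2$, we mean an $(n-1)$-dimensional face of its closure.

\begin{theorem}\label{stability}
Let $f$ be a polynomial of degree $D$ on $\R^n$ satisfying \eqref{H}.
\begin{enumerate}[{\rm(i)}]
\item If $n=2$, then $\mathcal S(f)$ is an intersection of at most $D/4$ open half-planes. For each $m\ge1$, the least degree for which it can have $m$ sides is exactly $4m$.
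\item For every $n\ge2$, the region $\mathcal S(f)$ has fewer than $(D-1)^{n-1}$ facets. If $8$ divides $D$, it can have $\frac12(D/2)^{n-1}$ facets.
\end{enumerate}
\end{theorem}

\begin{proof}
In Examples~\ref{even} and~\ref{odd}, the region \eqref{region} is defined by inequalities $\langle u,\xi\rangle<1$ for finitely many distinct unit vectors $\xi$. Each inequality gives a facet, because all the others are strict at $u=\xi$. This proves both existence statements. The upper bound in (i) follows from \eqref{region} and Theorem~\ref{growth}.

For the upper bound in (ii), we first show that the boundary of $\mathcal S(f)$ lies in $\partial f(\infty)$. Let $u_k\in\mathcal S(f)$ tend to a boundary point $u$, and let $x_k$ minimize $f_{u_k}$, so that $\nabla f(x_k)=u_k$. If $u\notin\partial f(\infty)$, then $x_k$ is bounded, and any cluster point minimizes $f_u$. Then $u\in\mathcal S(f)$, which is impossible since this set is open.

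We now use Jelonek's theorem \cite{J93}. If $F\colon\mathbb C^n\to\mathbb C^n$ is a dominant polynomial map whose generic fiber has $\mu$ points, then the set of limits of $F(z_k)$ with $z_k\to\infty$ is empty or an algebraic hypersurface of degree at most
$$\frac{\deg F_1\cdots\deg F_n-\mu}{\min_i\deg F_i}.$$
The map $F=\nabla f$ is dominant, since its image contains $\mathcal S(f)$, and the displayed number is less than $(D-1)^{n-1}$. The complex hyperplanes spanned by distinct facets are distinct components of this hypersurface. The bound follows.
\end{proof}

\end{document}
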